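# A sharp power bound for exact tests of equal spectral densities in dependent Gaussian series

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing whether $q$ jointly stationary, possibly dependent time series have the same spectral density matrix. Jentsch and Pauly constructed randomization tests that are consistent and asymptotically exact. We determine what is lost if the rejection probability must equal $\alpha$ at every sample size under every Gaussian null process, with unknown cross-spectra. The largest limiting power that such tests can guarantee against all fixed alternatives satisfying a cumulant condition is $\alpha+2(1-\alpha)/q$. Exact consistent tests therefore exist if and only if $q=2$. The bound follows from a finite-sample structure theorem: on independent Gaussian series, the power of any exact test is a sum of pairwise terms. It is attained by a randomized test built from signs of Toeplitz-plus-Hankel determinants.

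## 1. Introduction and motivation

Suppose that $q$ stationary time series are recorded simultaneously at $n$ time points, and that we want to know whether their spectral densities agree. Simultaneous records are rarely independent, so the cross-spectra enter as nuisance parameters.

Diggle and Fisher [7] proposed to compare two independent series by randomly exchanging their periodogram ordinates. Eichler [9] and Dette and Paparoditis [6] studied $L_2$-type statistics for dependent series. Jentsch and Pauly [12] combined these ideas. Under cumulant and bandwidth conditions, their randomization tests are consistent and asymptotically exact for $q=2$, and a studentized version has both properties for every $q$. Other work treats unequal sample sizes [19], functional data [14] and minimax rates for two independent Gaussian series [17]. The level guarantees in these papers are asymptotic.

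The classical attraction of a randomization test, however, is that its null rejection probability *equals* $\alpha$ in finite samples [11]. This property motivates the construction in [12], and it is natural to ask whether a better statistic or a better randomization scheme could deliver it, at least for Gaussian data.

We answer this question for all tests at once. Call a test *exact* if it rejects with probability $\alpha$ under every Gaussian null process satisfying the cumulant condition of [12]. Let $\mathcal P_1$ be the class of all alternatives satisfying that condition. We prove that

$$
\max_{(\varphi_n)\ \mathrm{exact}}\ \inf_{P\in\mathcal P_1}\ \liminf_{n\to\infty}E_P\varphi_n
=\alpha+\frac{2(1-\alpha)}q . \tag{1.1}
$$

The right-hand side is the power of a procedure that picks two series at random, discards the others, and compares the chosen pair perfectly. For $q\ge3$, asymptotic exactness in [12] thus cannot be improved to exactness without giving up consistency. This remains true if exactness is required only near independent Gaussian white noise.

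Exact tests are classically called *similar*. For independent observations of a normal pair, Pitman [18] and Morgan [16] gave a similar test of equal variances. The translation of similarity into differential equations and ideals goes back to Wijsman [20] and Linnik [15], and our proof of the bound is in that tradition. Zhang, Ramdas and Wang [21] relate exact $p$-values to the linear span of the null distributions.

Two recent negative results are the closest to ours. Dutz and Zhang [8] characterize the null hypotheses that admit a group invariance and show that several one-sample hypotheses admit none. Our bound does not require a test to come from a group. Hang, Tang, Wang and Wang [10] show that exact calibration over unknown couplings restricts two-sample power when the pairing of observations is hidden. Here the data are fully observed, and consistency fails only from three samples on. Unlike in the setting of Bahadur and Savage [3], consistent tests of finite-sample level *at most* $\alpha$ exist in our problem (Remark 3.1). To our knowledge, neither inequality in (1.1) was known.

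After fixing notation, we state the power bound in Section 2 and construct the test attaining it in Section 3. Section 4 discusses limitations, and Section 5 contains the proofs.

### 1.1. Notation and formulation of the problem

Let $p\ge1$, $q\ge2$ and $\alpha\in(0,1)$. We observe $X_1,\dots,X_n$ from a centered stationary process $X_t=(X_{t,1},\dots,X_{t,q})$ with $X_{t,a}\in\mathbb R^p$. Write $\Gamma(u)=E(X_{t+u}X_t^T)$, with $p\times p$ blocks $\Gamma_{ab}(u)$, and

$$
F_{ab}(\omega)=\frac1{2\pi}\sum_{u\in\mathbb Z}\Gamma_{ab}(u)e^{-iu\omega}.
$$

The null hypothesis is

$$
H_0:\quad F_{11}(\omega)=\dots=F_{qq}(\omega)\quad\text{for all }\omega .
$$

A test is a Borel map $\varphi_n:\mathbb R^{npq}\to[0,1]$, giving the conditional probability of rejection. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $\sigma_{\min}$ for the smallest singular value. We set $\operatorname{sign}0=0$.

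## 2. The power of exact tests

### 2.1. Assumptions

We use the class of processes from [12].

**Assumption 2.1.** The process is centered and strictly stationary, with moments of all orders. Every joint cumulant $c(u_1,\dots,u_{k-1})$ of $k\ge2$ of its coordinates, taken at times $u_1,\dots,u_{k-1},0$, satisfies

$$
\sum_{u_1,\dots,u_{k-1}}(1+u_j^2)\,|c(u_1,\dots,u_{k-1})|<\infty,\qquad j=1,\dots,k-1 .
$$

Among these processes, $\mathcal G_0$ denotes the Gaussian ones satisfying $H_0$, and $\mathcal P_1$ denotes all those violating $H_0$. A test is exact if $E_P\varphi_n=\alpha$ for all $P\in\mathcal G_0$. The bound needs only a local version of this property.

**Assumption 2.2.** For some $\delta>0$, which may depend on $n$, we have $E_P\varphi_n=\alpha$ for all $P\in\mathcal G_0$ such that $\Gamma(u)=0$ for $|u|\ge n$ and $\max_u\|\Gamma(u)-\mathbf 1\{u=0\}\mathrm{Id}\|<\delta$.

Since $\delta$ is arbitrary, assuming smooth spectra or small coherences does not avoid the results below.

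### 2.2. Finite-sample results

Let $\mathcal F$ be the set of everywhere positive definite spectral densities of $p$-variate Gaussian processes satisfying Assumption 2.1. Let $\beta_n(f_1,\dots,f_q)$ be the power of $\varphi_n$ when the series are independent and Gaussian with spectral densities $f_1,\dots,f_q\in\mathcal F$.

**Theorem 2.1 (Pairwise structure of the power).** *Let $n\ge1$ and let $\varphi_n$ satisfy Assumption 2.2. Then $\beta_n$ is a sum of functions, each depending on at most two of its arguments. Moreover, there is a symmetric function $\kappa_n$ on $\mathcal F^2$ with $\kappa_n(f,f)=0$ such that*

$$
\frac1{q!}\sum_{\sigma\in\mathcal S_q}\beta_n(f_{\sigma(1)},\dots,f_{\sigma(q)})
=\alpha+\sum_{a<b}\kappa_n(f_a,f_b). \tag{2.1}
$$

Suppose that one series has spectral density $g$ and the others have $f$. Write $\bar\beta_n(g\mid f)$ for the average of $\beta_n$ over the $q$ positions of the exceptional series. If the test is invariant under relabelling the series, no averaging is needed.

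**Corollary 2.1 (Power bounds).** *Under Assumption 2.2, the following hold.*

*(i) For all $n$ and all $f,g\in\mathcal F$,*

$$
\bar\beta_n(g\mid f)\le\alpha+(1-\alpha)\frac{q-1}{\lfloor q^2/4\rfloor}.
$$

*(ii) For all $n$ and all $f_1,\dots,f_q\in\mathcal F$,*

$$
\binom q2^{-1}\sum_{a<b}\bar\beta_n(f_a\mid f_b)\le\alpha+\frac{2(1-\alpha)}q .
$$

*(iii) For every sequence of such tests, there is a fixed alternative $P$, consisting of independent Gaussian white noises, with $\liminf_nE_P\varphi_n\le\alpha+2(1-\alpha)/q$.*

**Example 2.1.** For $\alpha=0.05$, the bound in (iii) is about $0.683$ for three series and $0.24$ for ten. By (i), an exact test that is invariant under relabelling detects one exceptional series among 100 independent Gaussian series with probability below $0.088$. This holds for every sample size, however different that series is.

**Remark 2.1 (Tests covered).** If some statistic has a distribution that is invariant under a fixed finite group throughout $\mathcal G_0$, the resulting randomization test is exact when ties are randomized [11]. The bounds apply to that test and to its less powerful nonrandomized version. They also apply to tests based on exactly uniform $p$-values. Tests that are unbiased in the Gaussian model are covered as well, since they satisfy Assumption 2.2 by continuity of the power.

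**Remark 2.2 (The role of the cross-spectra).** If the series are *known* to be independent and Gaussian, a rotation test in the sense of Langsrud [13] is exact and consistent within that submodel, for every $q$. The loss in Corollary 2.1 is thus caused by allowing for cross-dependence, although the alternatives used there have none.

## 3. A test attaining the bound

### 3.1. Exactly centered signs

The construction rests on the following fact.

**Lemma 3.1 (Sign of a Gaussian determinant).** *Let $M$ be a centered Gaussian $m\times m$ matrix. Suppose that, for all $i,j$, the covariance $\operatorname{Cov}(M_{ti},M_{t'j})$ depends on $t,t'$ only through $|t-t'|$. Then $E\operatorname{sign}\det M=0$.*

Reversing the rows proves this when the reversal is an odd permutation. We need the case where $m$ is a multiple of four, in which that argument fails. Our proof uses a Kac–Rice calculation of the kind found in [1], followed by a mapping degree argument.

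Let $L\ge2r$ be positive integers. For a finite row vector $z$, put $(Cz)_j=z_{j-1}+z_{j+1}$, which removes one index at each end. Given a matrix $Y$ with two rows and columns indexed by $|j|\le L-1$, let $Y^{(r)}$ be the matrix with $2r$ rows obtained by stacking

$$
Y,\ CY,\ \dots,\ C^{r-1}Y,
$$

all restricted to $|j|\le L-r$.

Let $\ell=\lfloor L/2\rfloor$ and $w_j=(1-|j|/\ell)_+$. Let $A(\omega)$ be the two-column matrix with rows $w_j(\cos j\omega,\ \sin j\omega)$, padded with zero rows as needed. Take independent random variables as follows:

- $\omega_1,\dots,\omega_r$ are uniform on $(0,\pi)$;
- $\varepsilon=L^{-U}$, where $U$ is uniform on $(0,1/4)$;
- $W$ is a $(2L-2r+1)\times2r$ matrix of independent standard normal entries.

Define

$$
\chi_r=\operatorname{sign}\det\Big(Y^{(r)}\big\{[A(\omega_1),\dots,A(\omega_r)]+\varepsilon W\big\}\Big). \tag{3.1}
$$

If $Y$ has rank two, set

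$$
B(\omega)=(YY^T)^{-1/2}YA(\omega),\qquad
s(\omega)=\operatorname{sign}\det B(\omega)\cdot\mathbf 1\{\sigma_{\min}(B(\omega))>\varepsilon\}.
$$

Otherwise set $s\equiv0$.

For the matrix $Y$ used below, $s(\omega)$ essentially records which of two tapered periodograms is larger. We have no exact formula for the null mean of a product of these signs. Lemma 3.1 will show that $\chi_r$ has null mean zero, and the next lemma lets us use it in place of the product.

**Lemma 3.2 (Uniform factorization).** *For every fixed $r$, as $L\to\infty$,*

$$
\delta_r(L):=\sup_Y\,E\Big|E_W\chi_r-\prod_{k=1}^rs(\omega_k)\Big|\longrightarrow0 .
$$

*The supremum is over all deterministic $2\times(2L-1)$ matrices, and $E_W$ integrates over $W$ only.*

Uniformity over all $Y$ is what keeps our test between zero and one. The perturbation $\varepsilon W$ provides this uniformity.

### 3.2. The test procedure

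Let $q=2$ and $L=\lfloor(n-1)/2\rfloor$. Let $k_n$ be the largest integer $k\in[1,L/4]$ with

$$
\sum_{j=1}^k\binom kj\delta_{2j}(L)\le\frac\alpha k , \tag{3.2}
$$

and put $\eta_n=\alpha/k_n$. If there is no such integer, use the constant test $\alpha$. By Lemma 3.2 this happens for only finitely many $n$, and $k_n\to\infty$. Shift time so that the observations include the times $-L+1,\dots,L+1$.

**Step 1.** Draw independent standard normal $v_0,v_1\in\mathbb R^p$ and $e_t,e_t'\in\mathbb R$. For $-L<t\le L$, put

$$
x_t=v_0^TX_{t,1}+v_1^TX_{t+1,1}+e_t,\qquad
y_t=v_0^TX_{t,2}+v_1^TX_{t+1,2}+e_t' .
$$

**Step 2.** Let $Y$ have the rows $(x_j+y_{-j})_{|j|<L}$ and $(x_{1+j}+y_{1-j})_{|j|<L}$.

**Step 3.** Draw an independent $\tau$, uniform on $(0,1)$. With $E^*$ denoting expectation over all auxiliary variables given the data, put

$$
h_{n,r}=E^*\big[\chi_r\,e^{-\tau(\omega_1+\dots+\omega_r)}\big].
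$$

**Step 4.** Reject with probability

$$
\psi_n=\alpha+\frac{1-\alpha}{1+\eta_n}\sum_{j=1}^{k_n}(-1)^{j+1}\binom{k_n}jh_{n,2j}. \tag{3.3}
$$

**Theorem 3.1 (Exactness and consistency for two series).** *Let $q=2$ and $p\ge1$.*

*(i) Whenever $k_n$ is defined, $0\le\alpha-\eta_n\le\psi_n\le1$ for all data.*

*(ii) $E_P\psi_n=\alpha$ for every $n$ and every $P\in\mathcal G_0$.*

*(iii) $E_P\psi_n\to1$ for every $P\in\mathcal P_1$, Gaussian or not.*

**Corollary 3.1 (Sharpness).** *Identity (1.1) holds for all $p\ge1$, $q\ge2$ and $\alpha\in(0,1)$. The maximum is attained by applying $\psi_n$ to a uniformly chosen pair of series.*

**Remark 3.1 (Conservative tests).** Apply (3.3) at level $\alpha/(q-1)$ to the pairs $(1,2),\dots,(1,q)$, add the results and truncate at one. This test has level at most $\alpha$ on $\mathcal G_0$ and is consistent against $\mathcal P_1$. The requirement of equality is therefore essential in (1.1).

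## 4. Final remarks and outlook

For three or more dependent series, a consistent test cannot be exact in the Gaussian model. In this sense, the asymptotic form of exactness obtained in [12] cannot be strengthened. For two series, exactness and consistency are compatible.

The test (3.3) is meant to prove sharpness and is not proposed for applications. It uses external randomization, its exactness is established only for Gaussian null processes, and we give no rate for $k_n$. We do not know whether an exact two-sample test can reach the local power of the tests in [12].

## 5. Proofs

### 5.1. Proofs of Section 2

Fix $n$, and write vectors in $\mathbb R^{npq}$ as $\xi=(\xi_{t,a})$. We identify a symmetric matrix $B$ with the polynomial $\xi^TB\xi$. Let $\mathcal T$ be the space of symmetric block Toeplitz matrices. It is spanned by the entries of

$$
\sum_{t-t'=u}\xi_{t,a}\xi_{t',b}^T,\qquad |u|<n,\quad 1\le a,b\le q. \tag{5.1}
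$$

Let $\mathcal T_a$ be the subspace involving only series $a$. Let $\mathcal T_0$ be the subspace in which the $q$ blocks belonging to the individual series agree. In particular, $\mathcal T_0$ contains the entries of (5.1) for $a\ne b$. Denote by $\mathcal R$ and $\mathcal A$ the real algebras of polynomials, including constants, generated by $\mathcal T$ and $\mathcal T_0$, respectively.

The next lemma expresses the fact that, with three series, the cross-periodograms generically determine the periodograms.

**Lemma 5.1.** *Let $a,b,c\in\{1,\dots,q\}$ be distinct, and let $B_a\in\mathcal T_a$, $B_b\in\mathcal T_b$, $B_c\in\mathcal T_c$. Then $(B_aB_bB_c)^K\mathcal R\subset\mathcal A$ for some $K\ge1$.*

**Proof.** For $z=(v,\lambda)\in\mathbb C^p\times\mathbb R\cong\mathbb R^{2p+1}$, put

$$
J_j(z)=\sum_{t=1}^n(1+i\lambda)^{t-1}(1-i\lambda)^{n-t}v^T\xi_{t,j},\qquad I_j(z)=|J_j(z)|^2 .
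$$

With $e^{i\omega}=(1+i\lambda)/(1-i\lambda)$, we have

$$
J_j\overline{J_k}=(1+\lambda^2)^{n-1}\sum_{t,t'}e^{i\omega(t-t')}\,v^T\xi_{t,j}\xi_{t',k}^T\bar v .
$$

For $j\ne k$, the real and imaginary parts lie in $\mathcal T_0$. Also $\sum_jI_j\in\mathcal T_0$, and $I_j(z)$ is a polynomial in $z$ with coefficients in $\mathcal T_j$.

The forms $I_j(z)$ span $\mathcal T_j$. Indeed, suppose a linear functional annihilates them, and let $D(u)$ be the matrix of its values on (5.1) with $a=b=j$. Then $v^T\sum_ue^{i\omega u}D(u)\bar v=0$ for all $v$ and all $|\omega|<\pi$, so every $D(u)$ vanishes.

*One value of $z$.* The algebra $\mathcal A$ contains $I_jI_k=|J_j\overline{J_k}|^2$ for $j\ne k$, as well as

$$
\Pi(z):=I_aI_bI_c=\operatorname{Re}\big\{(J_a\overline{J_b})(J_b\overline{J_c})(J_c\overline{J_a})\big\}.
$$

Since $I_j^2=I_j\sum_kI_k-\sum_{k\ne j}I_jI_k$, the space

$$
\mathcal R_z=\mathcal A+\sum_j\mathcal A\,I_j(z)
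$$

is an algebra. Each $\Pi I_j$ is a product of two factors $I_kI_l$ with $k\ne l$. For example, $\Pi I_a=(I_aI_b)(I_aI_c)$. Hence $\Pi(z)\mathcal R_z\subset\mathcal A$.

*Several values of $z$.* Let $N=\dim\mathcal T_1$. For $(z_1,\dots,z_N)$ in a nonempty open set, $I_j(z_1),\dots,I_j(z_N)$ form a basis of $\mathcal T_j$ for every $j$. Then $\mathcal R$ is spanned by products $R_1\cdots R_N$ with $R_k\in\mathcal R_{z_k}$. Consequently,

$$
\Pi(z_1)\cdots\Pi(z_N)\,R\in\mathcal A\qquad\text{for every }R\in\mathcal R .
$$

For fixed $R$, this expression is a polynomial in $(z_1,\dots,z_N)$. It vanishes on an open set modulo the linear subspace $\mathcal A$, so all its coefficients lie in $\mathcal A$. Thus $\mathcal J^N\subset\mathcal A$, where $\mathcal J$ is the ideal of $\mathcal R$ generated by the coefficients of $\Pi(z)$.

*Passing to the radical.* Let $\mathfrak p\supset\mathcal J$ be a prime ideal of $\mathcal R$. In the integral domain $(\mathcal R/\mathfrak p)[z]$ we have $I_aI_bI_c=0$, so one factor vanishes. Hence $\mathfrak p$ contains one of $\mathcal T_a,\mathcal T_b,\mathcal T_c$, and therefore contains $B_aB_bB_c$. The radical of an ideal is the intersection of the primes containing it [2, Proposition 1.14]. So a power of $B_aB_bB_c$ lies in $\mathcal J$, and a higher power lies in the ideal $\mathcal J^N\subset\mathcal A$. ∎

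**Proof of Theorem 2.1.** Let $\mathcal T_+$ be the open convex cone of positive definite elements of $\mathcal T$. Let $\gamma_\Sigma$ be the density of $N(0,\Sigma)$, and put $\beta(\Sigma)=\int\varphi_n\gamma_\Sigma$. As an expectation of a bounded function in an exponential family, $\beta$ is real analytic on $\mathcal T_+$.

Each $\Sigma\in\mathcal T_0$ close to $\mathrm{Id}$ is the covariance matrix of $n$ observations from a process in Assumption 2.2. To see this, set all further autocovariances to zero; the resulting trigonometric polynomial is positive definite. Hence $\beta=\alpha$ near $\mathrm{Id}$ in $\mathcal T_0$. By analyticity,

$$
\beta=\alpha\quad\text{on }\mathcal T_0\cap\mathcal T_+ . \tag{5.2}
$$

For a polynomial $R$, define the linear functional

$$
\Lambda(R)=\int(\varphi_n-\alpha)\,R(\nabla)\gamma_{\mathrm{Id}} .
$$

Let $\partial_B$ denote differentiation with respect to $\Sigma$ in direction $B$. The heat equation $\partial_B\gamma_\Sigma=\frac12(\nabla^TB\nabla)\gamma_\Sigma$ gives

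$$
\Lambda(B^{(1)}\cdots B^{(k)})=2^k\,\partial_{B^{(1)}}\cdots\partial_{B^{(k)}}(\beta-\alpha)(\mathrm{Id}) \tag{5.3}
$$

for $k\ge0$ and $B^{(1)},\dots,B^{(k)}\in\mathcal T$. On the left, the factors are multiplied as polynomials. By (5.2), $\Lambda$ vanishes on $\mathcal A$.

Let $q\ge3$, and take positive semidefinite $B_a,B_b,B_c$ as in Lemma 5.1. By that lemma and (5.3), the function $(\partial_{B_a}\partial_{B_b}\partial_{B_c})^K\beta$ and all its derivatives vanish at $\mathrm{Id}$. It therefore vanishes on $\mathcal T_+$.

Fix $\Sigma\in\mathcal T_+$ and consider the bounded function

$$
G(t_1,t_2,t_3)=\beta(\Sigma+t_1B_a+t_2B_b+t_3B_c),\qquad t_1,t_2,t_3\ge0 .
$$

Let $\Delta_i$ be the forward difference in $t_i$, with any fixed positive step. Integration gives $\Delta_1^K\Delta_2^K\Delta_3^KG=0$. A bounded sequence with vanishing $K$th difference is a bounded polynomial sequence, hence constant. Applying this in each variable in turn yields $\Delta_1\Delta_2\Delta_3G=0$. Letting the step tend to zero gives

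$$
\partial_{B_a}\partial_{B_b}\partial_{B_c}\beta=0\quad\text{on }\mathcal T_+ . \tag{5.4}
$$

Each $\mathcal T_j$ is spanned by its positive semidefinite elements, so (5.4) holds for arbitrary $B_a\in\mathcal T_a$, $B_b\in\mathcal T_b$, $B_c\in\mathcal T_c$.

For independent series, $\Sigma=\operatorname{diag}(\Sigma_1,\dots,\Sigma_q)$. Inclusion–exclusion gives

$$
\beta(\Sigma)=\sum_{S\subset\{1,\dots,q\}}D_S ,
$$

where $D_S$ is the mixed difference that moves the blocks $a\in S$ from $\mathrm{Id}$ to $\Sigma_a$ and leaves the others at $\mathrm{Id}$. It depends only on $(\Sigma_a)_{a\in S}$. For $|S|\ge3$, it is an integral of a derivative that vanishes by (5.4). This proves the first assertion, which is trivial for $q=2$.

Averaging a sum of pairwise terms over all permutations gives $\sum_{a<b}\tilde\kappa(f_a,f_b)$ for a single symmetric function $\tilde\kappa$. Put $\kappa_n=\tilde\kappa-\alpha/\binom q2$. Then (2.1) holds, and (5.2) implies $\kappa_n(f,f)=0$. ∎

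**Proof of Corollary 2.1.** By (2.1),

$$
\bar\beta_n(g\mid f)=\alpha+(q-1)\kappa_n(f,g),\qquad \sum_{a<b}\kappa_n(f_a,f_b)\le1-\alpha .
$$

These two relations give (ii). For (i), let $\lfloor q/2\rfloor$ of the $f_a$ equal $g$ and the others equal $f$, so that $\lfloor q^2/4\rfloor\kappa_n(f,g)\le1-\alpha$.

For (iii), take $f_a=a\,\mathrm{Id}/(2\pi)$ in (ii). The left-hand side is an average of powers over a fixed finite set of alternatives. For each $n$, one of them obeys the bound, so one of them does so for infinitely many $n$. ∎

**Proof of Remark 2.2.** Let an orthogonal $q\times q$ matrix $O$ act by $(OX)_{t,a}=\sum_bO_{ab}X_{t,b}$. This preserves the law of independent, identically distributed, centered Gaussian series. With sample autocovariances $\hat\Gamma_{aa}$, put

$$
T(X)=\sum_{u=0}^{n-1}2^{-u}\sum_a\|\hat\Gamma_{aa}(u)\|^2 .
$$

Comparing $T(X)$ with $T(OX)$ for Haar distributed $O$, with randomized ties, gives an exactly uniform null $p$-value. For independent series,

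$$
T(OX)\longrightarrow\sum_{u\ge0}2^{-u}\sum_a\Big\|\sum_bO_{ab}^2\Gamma_{bb}(u)\Big\|^2
$$

in probability. The matrix $(O_{ab}^2)$ is doubly stochastic and almost surely has positive entries. Under an alternative, strict convexity makes this limit smaller than the limit of $T(X)$. Hence the $p$-value tends to zero in probability. ∎

### 5.2. Proofs of Section 3

**Proof of Lemma 3.1.** A polynomial in a Gaussian vector is either almost surely zero or almost surely nonzero. We may assume the latter for $\det M$. Adding a small multiple of an independent standard Gaussian matrix preserves the hypothesis. By dominated convergence, we may thus assume that the entries of $M$ have a nonsingular covariance matrix.

Identify symmetric Toeplitz $m\times m$ matrices with $\mathbb R^m$ through their first rows. Then

$$
G(a)=\operatorname{Cov}(Ma)
$$

defines a polynomial map $G:\mathbb R^m\to\mathbb R^m$. It is proper, since $G(a)-c|a|^2\mathrm{Id}$ is positive semidefinite for some $c>0$. It is not surjective, so its Brouwer degree is zero [4, §4]. The matrix $\operatorname{Cov}(Mb,Ma)$ is symmetric, and hence

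$$
G'(a)b=2\operatorname{Cov}(Mb,Ma). \tag{5.5}
$$

Every minor of $M$ of positive order has mean zero. For odd order this follows from symmetry. For even order, expand the determinant and apply Isserlis' formula. For a fixed pairing of the rows, exchange the columns assigned to the first pair. This reverses the sign of the permutation and preserves the product of covariances, because $EM_{ti}M_{t'j}=EM_{tj}M_{t'i}$. All terms therefore cancel. It follows that

$$
E\det(M+N)=\det N\quad\text{for every deterministic complex matrix }N. \tag{5.6}
$$

For $a,g\in\mathbb R^m$, let $N$ have entries $\operatorname{Cov}(M_{ti},g^TMa)$. By (5.5), $Nb=\frac12(G'(a)b)g$. Thus $\det N=2^{-m}d(g)\det G'(a)$, where $d(g)$ is the determinant of the linear map $T\mapsto Tg$ from symmetric Toeplitz matrices to $\mathbb R^m$. The Gaussian shift formula and (5.6) give

$$
\begin{aligned}
E\big[\det M\;e^{ig^TMa}\big]
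&=e^{-g^TG(a)g/2}\,E\det(M+iN)\\
&=(i/2)^m\,d(g)\,e^{-g^TG(a)g/2}\det G'(a).
\end{aligned}
$$

Let $\gamma$ be the standard normal density on $\mathbb R^m$. Integrating the last identity against $(2\pi)^{-m/2}\gamma(g)\,dg$ yields

$$
E[\det M\;\gamma(Ma)]=\Psi(G(a))\det G'(a)
$$

for a continuous function $\Psi$ on the positive semidefinite Toeplitz matrices. Extend $\Psi$ by zero elsewhere.

Finally, $\operatorname{sign}\det M=\int\det M\,\gamma(Ma)\,da$, and the integral of the absolute value is at most one. Fubini's theorem and the area formula give

$$
E\operatorname{sign}\det M=\int\Psi(T)\sum_{a\in G^{-1}(T)}\operatorname{sign}\det G'(a)\ dT .
$$

By Sard's theorem, almost every $T$ is a regular value. At such a value the inner sum is the degree of $G$, which is zero. ∎

**Proof of Lemma 3.2.** If $Y$ has rank less than two, both $\chi_r$ and $s$ vanish. Otherwise, replacing $Y$ by $(YY^T)^{-1/2}Y$ changes neither. We may therefore assume that $Y$ has orthonormal rows. All constants below, including those in $O(\cdot)$, depend only on $r$.

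Put $\lambda_k=2\cos\omega_k$. Let $C$ also act on finitely supported sequences on $\mathbb Z$, where it is symmetric and has operator norm at most two. For $a_j=w_je^{ij\omega}$,

$$
\big((C-2\cos\omega)a\big)_j=(w_{j+1}-w_j)e^{i(j+1)\omega}+(w_{j-1}-w_j)e^{i(j-1)\omega},
$$

and this sequence has Euclidean norm $O(L^{-1/2})$. Since $\ell\le L-r$, summation by parts produces no boundary terms. Hence

$$
(C^iY)A(\omega_k)=\lambda_k^iB(\omega_k)+O(L^{-1/2}),\qquad 0\le i<r .
$$

With the Vandermonde matrix $V=(\lambda_k^i)_{i,k}$, this gives

$$
M:=Y^{(r)}[A(\omega_1),\dots,A(\omega_r)]
=(V\otimes\mathrm{Id}_2)\operatorname{diag}\big(B(\omega_1),\dots,B(\omega_r)\big)+O(L^{-1/2}). \tag{5.7}
$$

Let $\sigma=\min_k\sigma_{\min}(B(\omega_k))$. It is independent of $\varepsilon$, and $\log\varepsilon$ is uniform on an interval of length $\frac14\log L$. For large $L$, therefore,

$$
P\big(\varepsilon/\log L\le\sigma\le\varepsilon\log L\big)\le\frac{8\log\log L}{\log L}.
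$$

Two events remain to be considered.

*The event $\sigma>\varepsilon\log L$.* By (5.7),

$$
M+\varepsilon Y^{(r)}W=(V\otimes\mathrm{Id}_2)\operatorname{diag}\big(B(\omega_1),\dots,B(\omega_r)\big)(\mathrm{Id}+Z),
$$

where

$$
\|Z\|\le O(1)\,\frac{\|V^{-1}\|\,(1+\|Y^{(r)}W\|)}{\log L}.
$$

The matrix $V$ is almost surely invertible, and its law does not depend on $L$ or $Y$. Also, $E\|Y^{(r)}W\|^2=2r\|Y^{(r)}\|^2=O(1)$. Thus $\|Z\|<1$ on this event, outside a set whose probability tends to zero uniformly in $Y$. When $\|Z\|<1$, we have $\chi_r=\prod_ks(\omega_k)$, because $\det(V\otimes\mathrm{Id}_2)=(\det V)^2>0$.

*The event $\sigma<\varepsilon/\log L$.* Here the product of signs is zero, and we show that $E_W\chi_r$ is small. Choose a unit vector $u_k\in\mathbb R^2$, measurably and as a function of $\omega_k$ alone, with $|u_k^TB(\omega_k)|=\sigma_{\min}(B(\omega_k))$. Let $b_k\in\mathbb R^r$ be the coefficient vector of the polynomial $\prod_{l\ne k}(\lambda-\lambda_l)$, and put $g_k=b_k\otimes u_k$. Then (5.7) and the definition of $Y^{(r)}$ give

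$$
|g_k^TM|=O\big(\sigma_{\min}(B(\omega_k))+L^{-1/2}\big),\qquad
g_k^TY^{(r)}=\prod_{l\ne k}(C-\lambda_l)\,(u_k^TY). \tag{5.8}
$$

Here $(C-\lambda)z=Cz-\lambda z^\circ$, where $z^\circ$ is $z$ without its two end entries.

To bound the second vector from below, let $z\ne0$ have at least five entries, and let $0<c\le1/4$. Suppose that $|(C-\lambda)z|\le c|z|$ for some $\lambda\in[-2,2]$. Each end entry of $z$ is then at most $c|z|+3|z^\circ|$ in absolute value. Hence $|z|\le2c|z|+7|z^\circ|$, and $|z^\circ|\ge|z|/14$. If $\lambda'$ satisfies the same inequality as $\lambda$, subtraction gives $|\lambda-\lambda'|\le28c$.

Let $Q(x)$ be the largest probability that $\lambda_1$ gives to an interval of length $x$. Then $Q(x)\to0$ as $x\to0$. The unit vector $u_k^TY$ is independent of $(\lambda_l)_{l\ne k}$. Applying the preceding observation to one factor in (5.8) at a time shows that

$$
P\Big(\min_k|g_k^TY^{(r)}|<c^{r-1}\Big)\le r(r-1)\,Q(28c). \tag{5.9}
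$$

Outside the event in (5.9), choose $k$ attaining $\sigma$. By (5.8) and $\varepsilon\ge L^{-1/4}$,

$$
\rho:=\frac{|g_k^TM|}{\varepsilon\,|g_k^TY^{(r)}|}
\le O(1)\,c^{1-r}\Big(\frac1{\log L}+L^{-1/4}\Big). \tag{5.10}
$$

Condition on the frequencies and on $\varepsilon$. Choose an invertible matrix $R$ with first row $g_k^T$ such that the other rows of $RY^{(r)}$ are orthogonal to its first row. The first row of $R(M+\varepsilon Y^{(r)}W)$ is then independent of the other rows. It is a positive multiple of an $N(\nu,\mathrm{Id})$ vector with $|\nu|=\rho$. Since the determinant is linear in this row,

$$
|E_W\chi_r|\le2\Phi(\rho)-1\le\rho ,
$$

where $\Phi$ is the standard normal distribution function. In (5.9) and (5.10), let first $L\to\infty$ and then $c\to0$. This completes the proof. ∎

**Proof of Theorem 3.1.** (i) Put

$$
S_n=\frac1\pi\int_0^\pi e^{-\tau\omega}s(\omega)\,d\omega\in[-1,1].
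$$

The frequencies are independent, so $|h_{n,r}-E^*S_n^r|\le\delta_r(L)$ for all data. By (3.2),

$$
\bigg|\sum_{j=1}^{k_n}(-1)^{j+1}\binom{k_n}jh_{n,2j}-E^*\big[1-(1-S_n^2)^{k_n}\big]\bigg|\le\eta_n . \tag{5.11}
$$

The sum therefore lies in $[-\eta_n,1+\eta_n]$. Since $\eta_n\le\alpha$, assertion (i) follows.

(ii) Let $P\in\mathcal G_0$, and condition on all auxiliary variables except $(e_t,e_t')$. Then $(x_t,y_t)$ is a centered stationary Gaussian process whose components have the same autocovariance function $c_0$. Write $c_1(u)=\operatorname{Cov}(x_u,y_0)$ and

$$
H_{t,j}=x_{t+j}+y_{t-j},\qquad -r<t\le r,\quad |j|\le L-r .
$$

With $u=t-t'$,

$$
\operatorname{Cov}(H_{t,j},H_{t',l})
=c_0(u+j-l)+c_0(u-j+l)+c_1(j+l+u)+c_1(j+l-u).
$$

This is even in $u$. Hence $HA$ satisfies the hypothesis of Lemma 3.1 for every deterministic matrix $A$ with $2r$ columns.

The array $x_{t+j}+y_{t-j}$ obeys

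$$
H_{t,j+1}+H_{t,j-1}=H_{t+1,j}+H_{t-1,j}
$$

wherever its entries are defined. It follows that $Y^{(r)}=T_rH$ for a deterministic square matrix $T_r$. Lemma 3.1 now shows that $\chi_r$ has conditional mean zero. Thus $E_Ph_{n,r}=0$ and $E_P\psi_n=\alpha$.

(iii) Let $P\in\mathcal P_1$. By continuity and symmetry, $F_{11}(\omega_0)\ne F_{22}(\omega_0)$ for some $\omega_0\in(0,\pi)$. Given $v_0,v_1$, the process $(x_t,y_t)$ satisfies Assumption 2.1. Its spectral matrix, with entries $f_x,f_y,f_{xy}$, is positive definite because of the added noise. With $v=v_0+e^{i\omega_0}v_1$,

$$
f_x(\omega_0)-f_y(\omega_0)=v^T\{F_{11}(\omega_0)-F_{22}(\omega_0)\}\bar v .
$$

As $v$ has a density on $\mathbb C^p$, this is almost surely nonzero. Fix such $v_0,v_1$.

Put $J_x=\sum_jw_jx_je^{ij\omega}$ and $J_y=\sum_jw_jy_je^{ij\omega}$. Identifying $\mathbb R^2$ with $\mathbb C$, the two rows of $YA(\omega)$ are

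$$
J_x+\overline{J_y}\qquad\text{and}\qquad e^{-i\omega}J_x+e^{i\omega}\overline{J_y}+O_P(L^{-1/2}).
$$

The error bound follows from $\sum_j(w_j-w_{j-1})^2=O(L^{-1})$ and the boundedness of the spectra. Without the error term, the determinant of these rows is

$$
\sin\omega\,\big(|J_y|^2-|J_x|^2\big).
$$

We use Theorem 4.4.2 of Brillinger [5]. For a strictly stationary process with summable cumulants of all orders and a compactly supported taper of bounded variation, the normalized tapered Fourier transforms at distinct fixed frequencies in $(0,\pi)$ converge jointly to independent circular complex normal vectors. Their covariance matrices are proportional to the spectral matrices. In our setting, $L^{-1/2}(J_x,J_y)$ therefore converges to a nondegenerate limit $(\zeta_x,\zeta_y)$.

In particular, the limit of $L^{-1/2}YA(\omega)$ is almost surely invertible. Since $\|Y\|=O_P(L^{1/2})$, the quantity

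$$
\sigma_{\min}(B(\omega))\ge\sigma_{\min}(YA(\omega))/\|Y\|
$$

is bounded away from zero in probability, whereas $\varepsilon\to0$ in probability. For $\omega\ne\omega'$, the pair $(s(\omega),s(\omega'))$ thus converges in distribution to two independent signs. The limiting mean of $s(\omega)$ is

$$
\mu(\omega)=E\operatorname{sign}\big(|\zeta_y|^2-|\zeta_x|^2\big)
=\frac{f_y-f_x}{\{(f_x+f_y)^2-4|f_{xy}|^2\}^{1/2}}\,(\omega).
$$

To obtain the last expression, diagonalize the Hermitian form. Up to a positive factor, it is distributed as $\lambda_+E_1+\lambda_-E_2$, where $E_1,E_2$ are independent standard exponentials, $\lambda_++\lambda_-=f_y-f_x$ and $\lambda_+\lambda_-=|f_{xy}|^2-f_xf_y<0$. Its sign has mean $(\lambda_++\lambda_-)/(\lambda_+-\lambda_-)$.

For fixed $\tau$, dominated convergence applied to the first two moments of $S_n$ gives

$$
S_n\longrightarrow\theta(\tau):=\frac1\pi\int_0^\pi e^{-\tau\omega}\mu(\omega)\,d\omega
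\quad\text{in probability}.
$$

The continuous function $\mu$ is not identically zero, so at least one of its moments is nonzero. Hence $\theta$ is a nonzero entire function, and $\theta(\tau)\ne0$ for almost every $\tau$. Since $k_n\to\infty$, dominated convergence over $(v_0,v_1,\tau)$ yields $E(1-S_n^2)^{k_n}\to0$. Now (5.11) and $\eta_n\to0$ imply $E_P\psi_n\to1$. ∎

**Proof of Corollary 3.1.** Corollary 2.1(iii) gives the upper bound in (1.1). Conversely, the average of $\psi_n$ over all $\binom q2$ pairs is exact by Theorem 3.1(ii).

Under an alternative, some spectral density is shared by exactly $k$ of the series, with $1\le k<q$. At least $k(q-k)\ge q-1$ pairs therefore have different spectral densities, and the power for each of them tends to one. For every other pair, the lower limit of the power is at least $\alpha$ by Theorem 3.1(i). The lower limit of the average is thus at least

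$$
\alpha+(1-\alpha)\frac{q-1}{\binom q2}=\alpha+\frac{2(1-\alpha)}q . \qquad ∎
$$

## References

1. Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.
2. Atiyah, M. F. and Macdonald, I. G. (1969). *Introduction to Commutative Algebra*. Addison-Wesley.
3. Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* **27**, 1115–1122.
4. Bott, R. and Tu, L. W. (1982). *Differential Forms in Algebraic Topology*. Springer.
5. Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.
6. Dette, H. and Paparoditis, E. (2009). Bootstrapping frequency domain tests in multivariate time series with an application to comparing spectral densities. *J. R. Stat. Soc. Ser. B* **71**, 831–857.
7. Diggle, P. J. and Fisher, N. I. (1991). Nonparametric comparison of cumulative periodograms. *Appl. Statist.* **40**, 423–434.
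8. Dutz, D. and Zhang, X. (2025). Limitations of randomization tests in finite samples. arXiv:2512.07099.
9. Eichler, M. (2008). Testing nonparametric and semiparametric hypotheses in vector stationary processes. *J. Multivariate Anal.* **99**, 968–1009.
10. Hang, D., Tang, Y., Wang, R. and Wang, X. (2026). Two-sample testing with hidden pairing: calibration and detection. arXiv:2612.23593.
11. Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23**, 169–192.
12. Jentsch, C. and Pauly, M. (2015). Testing equality of spectral densities using randomization techniques. *Bernoulli* **21**, 697–739.
13. Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* **15**, 53–60.
14. Leucht, A., Paparoditis, E., Rademacher, D. and Sapatinas, T. (2020). Testing equality of spectral density operators for functional processes. arXiv:2004.03412.
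15. Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society.
16. Morgan, W. A. (1939). A test for the significance of the difference between the two variances in a sample from a normal bivariate population. *Biometrika* **31**, 13–19.
17. Nadin, I., Krivobokova, T. and Enikeeva, F. (2026). Nonparametric two sample test of spectral densities. arXiv:2602.10774.
18. Pitman, E. J. G. (1939). A note on normal correlation. *Biometrika* **31**, 9–12.
19. Preuß, P. and Hildebrandt, T. (2012). Comparing spectral densities of stationary time series with unequal sample sizes. arXiv:1207.5659.
20. Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29**, 1028–1045.
21. Zhang, Z., Ramdas, A. and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. *Ann. Statist.* **52**.
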